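\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{standassumption}{Standing Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\mc}{\mathcal}
\newcommand{\EEk}[1]{\EE[#1\mid\mc F^k]}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\col}{\operatorname{col}}

\begin{document}

\title{A shrinking-ball proof of forward--backward convergence in restricted strongly and strictly monotone stochastic games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Franci and Grammatico showed that the stochastic forward--backward algorithm converges almost surely to a Nash equilibrium when the pseudogradient is strongly or strictly monotone only with respect to the solution. We give a short, self-contained proof. We track the distance of the iterates from a ball that initially contains the feasible set and then shrinks on a fixed schedule. This distance starts at zero, and Markov's inequality at one stopping time shows that it stays small. The proof needs neither the Robbins--Siegmund lemma, nor a martingale convergence theorem, nor a second argument to identify the limit. We also show that a continuity property, used tacitly in the original proof of the strict case, cannot be dropped.
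\end{abstract}

\section{Introduction}

Nash's notion of equilibrium \cite{nash} and the stochastic approximation (SA) method of Robbins and Monro \cite{RM} appeared one year apart. They meet in the stochastic Nash equilibrium problem (SNEP), where each agent minimizes an expected cost that depends on the decisions of the others and can only be sampled. Producers competing for an uncertain demand are a typical example.

The most direct method for a SNEP is the stochastic forward--backward (SFB) algorithm, in which a sampled gradient step is followed by a proximal step. In projected form, it was analyzed in \cite{JX08} for strongly monotone mappings and in \cite{KNS} for strictly monotone ones. Franci and Grammatico \cite{FG} allowed nonsmooth costs and required monotonicity only with respect to the solution. Their main result, \cite[Theorem 2]{FG}, and its strongly monotone version, \cite[Theorem 1]{FG}, are the subject of this paper.

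Three short routes to results of this kind are known to us. The one in \cite{FG} applies the Robbins--Siegmund lemma \cite{RS}, which rests on the supermartingale convergence theorem, and then identifies the limit through a cluster point. The second goes through Dvoretzky's theorem \cite{Dv}. Its proof by Derman and Sacks \cite{DS}, judged the shortest in \cite{VTSP} and recently extended in \cite{JX26}, combines the convergence of a martingale series with a lemma on real sequences. The third, by Neri, Pischke and Powell \cite[Theorems 2.8 and 3.4]{NPP}, is the closest to ours and already avoids martingale convergence. It first shows that the mean error has lower limit zero, using two lemmas on real sequences and a regularity estimate in mean. It then applies Ville's maximal inequality to a compensated supermartingale. Each route thus has a probabilistic stage and a separate stage that forces the limit to be the solution; see Table \ref{table}.

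\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
 & Probabilistic stage & Separate stage\\
\midrule
\cite{FG,RS} & supermartingale convergence & cluster point\\
\cite{DS,JX26} & martingale convergence & sequence lemma\\
\cite{NPP} & maximal inequality & $\liminf$ of the means\\
Here & maximal inequality & none\\
\bottomrule
\end{tabular}
\medskip
\caption{What each proof needs after its one-step estimate.}\label{table}
\end{table}

We remove the separate stage by changing the quantity that is estimated. Monotonicity pushes the iterates toward the solution, and we use this push to shrink a ball around the solution at the same speed. Since the iterates start inside the ball, it only remains to show that they never lag far behind it. Our contributions are as follows.
\begin{itemize}
\item We prove \cite[Theorems 1 and 2]{FG} together, from one inequality and one stopping time (Appendix \ref{app_main}). The maximal inequality is proved in place, and no convergence result is quoted.
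\item The same proof gives an explicit time after which all iterates are close to the solution with high probability.
\item With different radii, it covers increasing batch sizes and a constant step in the strongly monotone case.
\item We show by examples that the conventions left implicit in \cite{FG}, and made explicit here, are necessary.
\end{itemize}

We remark that the ingredients are classical. Our radii follow a recursion of the form in Dvoretzky's hypothesis, and measuring only the excess of the error over a threshold is an idea from the same line of work \cite{Dv}. Shrinking sets appear in the analysis of Q-learning \cite{Ts} and in concentration bounds for SA \cite{LLZ}. The stopping argument is Kolmogorov's, in the form given by Lenglart \cite{Le}. What we believe to be new is the use of the squared distance from a shrinking ball to reduce the whole theorem to that argument.

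\subsection{Notation and preliminaries}

Standing Assumptions are always in force, whereas Assumptions apply only where they are named. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\col$ for the stacking of vectors, $\mathbf 1_A$ for the indicator of an event $A$, and $a\wedge b=\min\{a,b\}$. For a nonempty closed convex set $C$, $\proj_C$ is the projection onto $C$ and $\dist(x,C)=\|x-\proj_C(x)\|$. For a proper, lower semicontinuous, convex function $g$ with subdifferential $\partial g$, we set
$$\prox_g(v)=\operatorname{argmin}_u\{g(u)+\tfrac12\|u-v\|^2\}.$$
The optimality condition of this problem says that $u=\prox_g(v)$ if and only if $v-u\in\partial g(u)$ \cite{BC}.

\section{Stochastic Nash equilibrium problem}

The setting is that of \cite{FG}. Agent $i\in\mc I=\{1,\dots,N\}$ chooses $x_i\in\Omega_i\subset\RR^{n_i}$. We write $x=\col(x_1,\dots,x_N)\in\Omega=\Omega_1\times\dots\times\Omega_N$, and $x_{-i}$ for the decisions of the agents other than $i$. Given $x_{-i}$, agent $i$ minimizes
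\begin{equation}\label{eq_game}
\mathbb J_i(x_i,x_{-i})=\EE[f_i(x_i,x_{-i},\xi_i)]+g_i(x_i),
\end{equation}
where $\xi_i$ is a random vector.

\begin{standassumption}
Each $f_i$ is measurable in $\xi_i$. As a function of $x_i$, it is convex, continuously differentiable and Lipschitz continuous, with a constant that is integrable in $\xi_i$ for each $x_{-i}$.
\end{standassumption}

\begin{standassumption}
Each $g_i$ is convex and lower semicontinuous, and its domain is the nonempty compact convex set $\Omega_i$.
\end{standassumption}

Let $D$ be the diameter of $\Omega$, let $g(x)=\sum_i g_i(x_i)$, and define the pseudogradient
$$\FF(x)=\col\big((\EE[\nabla_{x_i}f_i(x,\xi_i)])_{i\in\mc I}\big).$$
A point $x^*\in\Omega$ is a variational stochastic Nash equilibrium (v-SNE) if
\begin{equation}\label{eq_svi}
\langle\FF(x^*),x-x^*\rangle+g(x)-g(x^*)\ge0\quad\text{for all }x\in\Omega.
\end{equation}
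By convexity, no agent can then lower its cost \eqref{eq_game} by deviating alone. From now on, $x^*$ is a v-SNE, and all restricted properties refer to it.

\section{Distributed stochastic forward--backward algorithm with one sample}

In Algorithm \ref{algo}, the agents replace $\FF$ by an estimate $\hat F$. With one fresh sample $\xi^k$ per iteration, the estimate is
\begin{equation}\label{eq_SA}
F_{\rm SA}(x^k,\xi^k)=\col\big((\nabla_{x_i}f_i(x^k,\xi_i^k))_{i\in\mc I}\big).
\end{equation}

\begin{algorithm}[h]
\caption{Distributed SFB}\label{algo}
Start from $x^0\in\Omega$. At iteration $k$, each agent $i$ collects the decisions on which its cost depends and sets
$$x_i^{k+1}=\prox_{\gamma_kg_i}\big(x_i^k-\gamma_k\hat F_i(x^k,\xi_i^k)\big).$$
\end{algorithm}

\begin{remark}
This is the iteration analyzed in the proofs of \cite{FG}. The pseudocode there shows $\prox_{g_i}$, which is the same map when $g_i$ only encodes a constraint. It also indexes the step size by the agent, although the assumptions and proofs use one sequence. Sections \ref{sec_scale} and \ref{sec_steps} show that convergence can fail with an unscaled proximal map or with unrelated step sizes.
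\end{remark}

As usual, $\hat F$ is understood to be jointly measurable, so that the iterates are random variables. Let $\mc F^k$ be the $\sigma$-algebra generated by $x^0$ and the samples drawn before iteration $k$, and let $\epsilon^k=\hat F(x^k,\xi^k)-\FF(x^k)$. Assumptions \ref{ass_error}--\ref{ass_strict} are those of \cite{FG}, with the same numbers.

\begin{assumption}[Zero mean error]\label{ass_error}
$\EEk{\epsilon^k}=0$ almost surely (a.s.), for every $k$.
\end{assumption}

\begin{assumption}[Vanishing step size]\label{ass_step}
The numbers $\gamma_k>0$ satisfy $\sum_k\gamma_k=\infty$, $\sum_k\gamma_k^2<\infty$ and
$$\textstyle\sum_k\gamma_k^2\,\EEk{\|\epsilon^k\|^2}<\infty\quad\text{a.s.}$$
\end{assumption}

Monotonicity enters our proof only through the following property: for every $r>0$ there is $c>0$ such that
\begin{equation}\label{eq_push}
\begin{gathered}
\langle\FF(x)-\FF(x^*),x-x^*\rangle\ge c\,\|x-x^*\|\\
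\text{for all }x\in\Omega\text{ with }\|x-x^*\|\ge r.
\end{gathered}
\end{equation}
The constant $c$ is the speed at which our ball will shrink.

\subsection{Restricted strongly monotone pseudogradient}

\begin{assumption}[Restricted strong monotonicity]\label{ass_strong}
There is $\mu>0$ with $\langle\FF(x)-\FF(x^*),x-x^*\rangle\ge\mu\|x-x^*\|^2$ for all $x\in\Omega$.
\end{assumption}

\begin{assumption}[Restricted Lipschitz continuity]\label{ass_lip}
There is $\ell>0$ with $\|\FF(x)-\FF(x^*)\|\le\ell\|x-x^*\|$ for all $x\in\Omega$.
\end{assumption}

\begin{theorem}\label{theo_strong}
Under Assumptions \ref{ass_error}--\ref{ass_lip}, the iterates of Algorithm \ref{algo} converge a.s.\ to the v-SNE $x^*$.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app_main}.
\end{IEEEproof}

\subsection{Restricted strictly monotone pseudogradient}

\begin{assumption}[Restricted strict monotonicity]\label{ass_strict}
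The function $\varphi(x)=\langle\FF(x)-\FF(x^*),x-x^*\rangle$ is positive on $\Omega\setminus\{x^*\}$.
\end{assumption}

\begin{theorem}\label{theo_strict}
Suppose that $\FF$ is continuous on $\Omega$, or merely that \eqref{eq_push} holds. Under Assumptions \ref{ass_error}, \ref{ass_step}, \ref{ass_lip} and \ref{ass_strict}, the iterates of Algorithm \ref{algo} converge a.s.\ to the v-SNE $x^*$.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app_main}.
\end{IEEEproof}

\begin{remark}
The first hypothesis is not written in \cite[Theorem 2]{FG}, but the statement is false without it (Section \ref{sec_cont}). The proof in \cite{FG} uses it in its last step, to infer $\varphi(\bar x)=0$ from $y^j\to\bar x$ and $\varphi(y^j)\to0$. Theorem \ref{theo_strict} covers every mapping for which this inference is valid. Indeed, if \eqref{eq_push} failed for some $r$, there would be points $y^j\in\Omega$ with $\|y^j-x^*\|\ge r$ and $\varphi(y^j)\to0$. The inference, applied to a cluster point, would contradict Assumption \ref{ass_strict}.
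\end{remark}

\begin{remark}
The variances need not be bounded, and the last series in Assumption \ref{ass_step} may have infinite expectation. In \cite[Theorem 3.4]{NPP} the error terms have summable expectations, so that route would require an additional truncation here. On the other hand, \cite{RS} and \cite{NPP} also apply to unbounded processes, whereas we use the boundedness of $\Omega$ assumed in \cite{FG}.
\end{remark}

\section{Convergence with many samples}

Suppose now that the agents average $S^k$ independent fresh samples:
\begin{equation}\label{eq_VR}
F_{\rm VR}(x^k,\xi^k)=\frac1{S^k}\sum_{t=1}^{S^k}F_{\rm SA}(x^k,\xi^{k,t}).
\end{equation}
Theorems \ref{theo_strong} and \ref{theo_strict} depend on $\hat F$ only through Assumptions \ref{ass_error} and \ref{ass_step}. They therefore apply to \eqref{eq_VR} as well as to \eqref{eq_SA}, which gives \cite[Corollary 2]{FG} under the same continuity proviso. If the batches grow, the step size need not vanish.

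\begin{assumption}[Batch size and variance]\label{ass_batch}
$\sum_k1/S^k<\infty$, and there is $\sigma>0$ with $\EE\|F_{\rm SA}(x,\xi)-\FF(x)\|^2\le\sigma^2$ for all $x\in\Omega$.
\end{assumption}

\begin{assumption}[Step size bound]\label{ass_bound}
$0<\gamma_k\le2\mu/\ell^2$ for all $k$, and $\sum_k\gamma_k(2\mu-\ell^2\gamma_k)=\infty$.
\end{assumption}

\begin{theorem}\label{theo_VR}
Under Assumptions \ref{ass_error}, \ref{ass_strong}, \ref{ass_lip}, \ref{ass_batch} and \ref{ass_bound}, the iterates of Algorithm \ref{algo} with $\hat F=F_{\rm VR}$ converge a.s.\ to $x^*$.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app_VR}.
\end{IEEEproof}

\begin{remark}
This is \cite[Theorem 3]{FG} with the divergence condition added; every constant step in $(0,2\mu/\ell^2)$ satisfies it. The upper bound alone is not enough: for $\FF(x)=x$ on $[-1,1]$, no noise and $\gamma_k=2$, one gets $x^k=(-1)^kx^0$. We do not treat the cocoercive case \cite[Corollary 1]{FG}, which is derived there from earlier work and allows several solutions.
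\end{remark}

\section{Examples}

The following games have no noise. Their smooth costs can be continued affinely in $x_i$ outside $\Omega_i$, so the Standing Assumptions hold.

\subsection{Influence of continuity}\label{sec_cont}

Take two agents with $\Omega_i=[0,2]$, $g_i=0$ on $\Omega_i$, and
$$f_i(x)=\tfrac12a(x_{-i})x_i^2,\qquad
a(t)=\begin{cases}1,&t\le1,\\ t-1,&t>1.\end{cases}$$
Then $\FF(x)=(a(x_2)x_1,a(x_1)x_2)$. Since $0<a\le1$ on $[0,2]$, the only equilibrium is $x^*=0$, and Assumptions \ref{ass_lip} and \ref{ass_strict} hold. With $\gamma_k=1/(k+3)$ and $x^0=(2,2)$, induction gives $x^k=(t_k,t_k)$ with $1<t_k\le2$, because
$$t_{k+1}-1=(t_k-1)(1-\gamma_kt_k).$$
Thus Assumptions \ref{ass_error}, \ref{ass_step}, \ref{ass_lip} and \ref{ass_strict} alone do not imply convergence to an equilibrium.

\subsection{Influence of the proximal scaling}\label{sec_scale}

Take one agent with $f(x)=\frac12(x-1)^2$ and $g(x)=\frac12x^2$ on $\Omega=[-1,1]$, so that $x^*=\frac12$. With $\prox_g$ in place of $\prox_{\gamma_kg}$, the iterates satisfy $|x^{k+1}|\le\frac12|x^k|+\gamma_k$. Hence they tend to $0\ne x^*$.

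\subsection{Influence of unrelated step sizes}\label{sec_steps}

On $[-1,1]^2$, take $g=0$, $f_1=\frac12x_1^2+2x_1x_2$ and $f_2=\frac12x_2^2-2x_1x_2$. The mapping $\FF(x)=(x_1+2x_2,x_2-2x_1)$ is linear and strongly monotone, with $x^*=0$. Start at $(1,1)$ and let the agents take turns, with step $1/(k+1)$ for the active agent and $2^{-k-5}$ for the idle one.

The idle agent begins each turn at an endpoint of $[-1,1]$ and moves by at most $3/16$. The partial gradient of the active agent therefore has a fixed sign and modulus at least $1/2$, which drives that agent to an endpoint in finite time. End the turn once this has happened and the active steps in the turn add up to at least $1$. Each agent's step sequence satisfies Assumption \ref{ass_step}, yet $\|x^k\|\ge3/4$ for all $k$.

\section{Conclusion}

Restricted monotonicity allows a ball around the equilibrium to shrink while the SFB iterates keep up with it, except for summable errors. Almost sure convergence then follows from a single first-exit estimate, in the strongly and in the strictly monotone case alike.

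\appendices

\section{Auxiliary result}

We use one standard estimate, common to all analyses of the algorithm. If $u=\prox_{\gamma g}(v)$ and $u'=\prox_{\gamma g}(v')$, adding the two subgradient inequalities gives $\|u-u'\|^2\le\langle v-v',u-u'\rangle$, so $\|u-u'\|\le\|v-v'\|$. By \eqref{eq_svi}, $-\FF(x^*)\in\partial g(x^*)$, that is, $x^*=\prox_{\gamma g}(x^*-\gamma\FF(x^*))$. Hence, with $\Delta^k=\FF(x^k)-\FF(x^*)$,
\begin{equation}\label{eq_prox}
\|x^{k+1}-x^*\|\le\|x^k-x^*-\gamma_k(\Delta^k+\epsilon^k)\|.
\end{equation}

\section{Proof of Theorems \ref{theo_strong} and \ref{theo_strict}}\label{app_main}

\begin{IEEEproof}
Fix $r>0$ and take $c>0$ as in \eqref{eq_push}. In Theorem \ref{theo_strong}, $c=\mu r$ works. In Theorem \ref{theo_strict} with $\FF$ continuous, $c$ exists because $\varphi(x)/\|x-x^*\|$ is continuous and positive on the compact set $\{x\in\Omega:\|x-x^*\|\ge r\}$.

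Let $b_k=\gamma_k^2(\ell^2D^2+\EEk{\|\epsilon^k\|^2})$. By Assumption \ref{ass_step}, $\sum_kb_k<\infty$ a.s., so we can fix an integer $m$ with
\begin{equation}\label{eq_tail}
\textstyle\PP\big(\sum_{k\ge m}b_k>r^3\big)\le r.
\end{equation}
For $k\ge m$, let $B_k$ be the closed ball with center $x^*$ and radius
$$\textstyle R_k=\max\big\{r,\;D-c\sum_{j=m}^{k-1}\gamma_j\big\},$$
and let $e_k=\dist(x^k,B_k)\le D$. Then $e_m=0$. Since $\sum_k\gamma_k=\infty$, we have $R_k=r$ from some deterministic index $k_r$ on.

\emph{Step 1: one iteration.}
Let $q=x^k-\proj_{B_{k+1}}(x^k)$, which is $\mc F^k$-measurable. Then
$$\|q\|\le e_k+c\gamma_k,\qquad\langle\Delta^k,q\rangle\ge c\|q\|.$$
The first bound holds because the radius drops by at most $c\gamma_k$. The second is \eqref{eq_push}: if $q\ne0$, then $\|x^k-x^*\|>r$ and $q$ is a positive multiple of $x^k-x^*$.

Since $x^k-q\in B_{k+1}$, the right-hand side of \eqref{eq_prox} is at most $R_{k+1}+\|q-\gamma_k(\Delta^k+\epsilon^k)\|$. Thus
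$$e_{k+1}\le\|q-\gamma_k(\Delta^k+\epsilon^k)\|.$$
Squaring and using Assumptions \ref{ass_error} and \ref{ass_lip}, we get
\begin{equation}\label{eq_key}
\EEk{e_{k+1}^2}\le\|q\|(\|q\|-2c\gamma_k)+b_k\le e_k^2+b_k,
\end{equation}
because the product, if positive, is at most $(e_k+c\gamma_k)(e_k-c\gamma_k)$.

\emph{Step 2: one stopping time.}
Let $\tau$ be the first $k\ge m$ with $e_k>r$ or $b_m+\dots+b_k>r^3$, and let $\tau=\infty$ if there is none. Since $\{\tau>k\}\in\mc F^k$ and $e_m=0$, \eqref{eq_key} gives, for every $K>m$,
$$
\begin{aligned}
\EE[e_{K\wedge\tau}^2]&=\sum_{k=m}^{K-1}\EE\big[(e_{k+1}^2-e_k^2)\mathbf 1_{\{\tau>k\}}\big]\\
&\le\EE\Big[\sum_{k=m}^{K-1}b_k\mathbf 1_{\{\tau>k\}}\Big]\le r^3.
\end{aligned}
$$
By Markov's inequality, $\PP(e_{K\wedge\tau}>r)\le r$. Outside the event in \eqref{eq_tail}, $\max_{m\le k\le K}e_k>r$ implies $e_{K\wedge\tau}>r$. Letting $K\to\infty$ gives $\PP(\sup_{k\ge m}e_k>r)\le2r$. As $\|x^k-x^*\|\le R_k+e_k$, it follows that
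\begin{equation}\label{eq_final}
\PP\Big(\sup_{k\ge k_r}\|x^k-x^*\|>2r\Big)\le2r.
\end{equation}
In particular, $\PP(\limsup_k\|x^k-x^*\|>2r)\le2r$. Letting $r\downarrow0$ proves that $x^k\to x^*$ a.s.
\end{IEEEproof}

\section{Proof of Theorem \ref{theo_VR}}\label{app_VR}

\begin{IEEEproof}
We may assume $\Omega\ne\{x^*\}$, so that $\mu\le\ell$ and
$$\theta_k=(1-2\mu\gamma_k+\ell^2\gamma_k^2)^{1/2}\in[0,1].$$
By independence of the samples, $\EEk{\|\epsilon^k\|^2}\le\sigma^2/S^k$. The numbers $b_k=\gamma_k^2\sigma^2/S^k$ are summable, so for $r>0$ we can choose $m$ as in \eqref{eq_tail}. Define $B_k$ and $e_k$ as before, now with $R_m=D$ and $R_{k+1}=\theta_kR_k$. Then $e_m=0$. Since $\sum_k(1-\theta_k^2)=\infty$, we have $R_k\le r$ from some index $k_r$ on.

By Assumptions \ref{ass_strong} and \ref{ass_lip}, the point $z=x^k-\gamma_k\Delta^k$ satisfies
$$\|z-x^*\|\le\theta_k\|x^k-x^*\|\le R_{k+1}+e_k.$$
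Hence $q=z-\proj_{B_{k+1}}(z)$ has norm at most $e_k$, and \eqref{eq_prox} gives $e_{k+1}\le\|q-\gamma_k\epsilon^k\|$. Therefore $\EEk{e_{k+1}^2}\le e_k^2+b_k$, and Step 2 of Appendix \ref{app_main} applies unchanged.
\end{IEEEproof}

\end{document}
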